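# The Shannon Capacity of a Latent Chain of Thought

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a next-token generator from a class of dimension $D$ thinks for $T$ steps and only its final answer is observed, learning can take on the order of $DT$ examples. We ask what becomes of the factor $T$ when each token is sampled, masked or perturbed before it enters the context. We show that it becomes $CT$, where $C$ is the Shannon capacity of the channel from the intended token to the appended one. For every finite channel, the worst-case end-to-end dimension is $(1+o(1))DCT$. For nearly deterministic answers, learning has a sharp threshold at the same number of examples. For symmetric channels the second-order term is the channel dispersion. If noise may never change the answer, $C$ is replaced by the zero-error feedback capacity. We also determine the effect of sampling temperature, and show that Gaussian noise makes real-valued thoughts learnable without any continuity assumption.

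## 1 Introduction

Reasoning models are often trained on final answers, with the reasoning left latent. Joshi et al. (2025) quantified the statistical price. If a generator from a base class of VC dimension $D$ is iterated for $T$ steps, the worst-case VC dimension of the prompt-to-answer class lies between $DT$ and $6DT$. With real-valued tokens, the corresponding dimension can be infinite after two steps.

Both lower bounds use a generator that writes down a secret and later checks it exactly. One altered token defeats the check. Yet a language model samples its tokens, and a latent state may be perturbed or partly masked. It is not evident whether such noise should remove the dependence on $T$ or leave it intact.

*How hard is it to learn from the answers of a generator that cannot write its own thoughts exactly?*

We find that the factor $T$ measures **the information a generator can send to itself**. If each token passes through a channel of capacity $C$, the worst-case end-to-end dimension is
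$$D\,\bigl(CT\pm O(\sqrt T)\bigr).$$
The upper bound depends on time invariance. The lower bound depends on autoregression: the generator sees the tokens that were actually appended, so it has a channel with feedback. Feedback does not increase Shannon capacity, but it allows capacity to be reached by a class of dimension one.

Section 2 sets up the model. Section 3 defines the capacity of an arbitrary base class and relates it to end-to-end complexity in both directions. Section 4 proves the coding theorem, its sharp sample threshold and its zero-error counterpart. Section 5 treats temperature and real-valued tokens.

## 2 Chain-of-Thought Learning through a Token Channel

A *token channel* $W$ consists of a set $A$ of actions, a set $\Sigma$ of tokens, and a distribution $W_a$ on $\Sigma$ for each $a\in A$. A generator is a map $f:\Sigma^*\to A$. On a prompt $x\in\mathcal X\subseteq\Sigma^*$, it produces the chain $Z=(Z_1,\dots,Z_T)$ by
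$$Z_t\sim W_{f(xZ_1\cdots Z_{t-1})}.$$
We write $P_{f,x}$ for the law of $Z$.

The generator is then applied once more. The answer $Y\in\{0,1\}$ equals $1$ with probability $\mathsf{Post}(f(xZ))$, where $\mathsf{Post}:A\to[0,1]$ is a fixed map that takes both values $0$ and $1$. For a base class $\mathcal F$, define
$$f^{\mathsf{e2e}\text{-}T}(x)=\Pr[Y=1],\qquad \mathcal F^{\mathsf{e2e}\text{-}T}=\{f^{\mathsf{e2e}\text{-}T}:f\in\mathcal F\}.$$
The noiseless binary channel gives the model of Joshi et al. with generation length $T+1$. Logarithms are in base two, and $D,T\ge1$ throughout.

**Dimension of the Base Class.** We allow two kinds of action sets. The size parameter $\kappa$ will appear only inside logarithms.

- *Finite actions.* Here $\dim(\mathcal F)$ is the Natarajan dimension, which is the VC dimension when $|A|=2$. We set $\kappa=|A|$.
- *Real actions.* Here $A\subseteq[0,1]^k$, and $\dim(\mathcal F)$ is the pseudo-dimension of the functions $(u,j)\mapsto f(u)_j$. For some $\Lambda\ge1$, both $\mathrm{TV}(W_a,W_{a'})$ and $|\mathsf{Post}(a)-\mathsf{Post}(a')|$ must be at most $\Lambda\|a-a'\|_\infty$. We set $\kappa=2k\Lambda$.

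A channel is *scalar* if its actions are of the first kind, or of the second kind with $k=1$. The generators themselves need not be continuous. Taking $A$ to be the probability simplex and $W_a=a$ covers all stochastic generators over a finite vocabulary.

**Learning.** The learner sees prompts and answers, with fresh noise in every example.

**Definition 1 (End-to-End Learnability).** The class $\mathcal F^{\mathsf{e2e}\text{-}T}$ is learnable with sample complexity $m(\varepsilon,\delta)$ if some rule has the following guarantee for every prompt distribution $\mathcal D$ and every $f_*\in\mathcal F$. Given that many independent pairs $(x_i,y_i)$, it returns with probability at least $1-\delta$ a predictor $h:\mathcal X\to[0,1]$ satisfying
$$\mathbb E_{x\sim\mathcal D}\bigl(h(x)-f_*^{\mathsf{e2e}\text{-}T}(x)\bigr)^2\le\varepsilon.$$

The end-to-end functions are real-valued, so we measure them by the fat-shattering dimension $\mathrm{fat}_\gamma$ (Appendix A). For Boolean functions and $\gamma\le1/2$, this is the VC dimension.

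## 3 Sample Complexity for a General $\mathcal F$

In this section the channel and the base class are arbitrary. The proofs are in Appendix B.

### 3.1 The Capacity of a Base Class

Under noise every chain may be possible, so counting chains gives no useful bound. We ask instead how well one distribution can cover the chains of all generators.

**Definition 2 (Capacity of a Base Class).** A number $B\ge0$ is *$\beta$-admissible* if, for every prompt $x$, there is a distribution $Q_x$ on $\Sigma^T$ such that
$$P_{f,x}(E)\le\beta+2^BQ_x(E)\qquad\text{for all }f\in\mathcal F\text{ and all events }E.$$
Let $\mathrm{cap}_\beta$ be the infimum of the $\beta$-admissible numbers.

For deterministic generation, $\mathrm{cap}_0$ is the logarithm of the largest number of chains on a single prompt.

A generator may ignore its chain when it answers, so no property of the chains alone can give a lower bound for $\mathcal F^{\mathsf{e2e}\text{-}T}$. For a converse, we let the prompt also specify a *read-out* $r:\Sigma^T\to\{0,1\}$, which is a yes/no question about the chain:
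$$\mathcal F^{\mathsf{read}\text{-}T}=\{(x,r)\mapsto P_{f,x}(r=1):f\in\mathcal F\}.$$

**Theorem 3.1.** *Let $\dim(\mathcal F)\le D$, let $0<\eta\le2\gamma\le1$, and let $B=\mathrm{cap}_{2\gamma-\eta}$. For both $\mathcal H=\mathcal F^{\mathsf{e2e}\text{-}T}$ and $\mathcal H=\mathcal F^{\mathsf{read}\text{-}T}$,*
$$\mathrm{fat}_\gamma(\mathcal H)\le D\left(B+O\Bigl(\log\frac{\kappa T(B+2)}{\eta}\Bigr)\right).$$
*Conversely, if $\Sigma$ is finite, then*
$$\mathrm{fat}_\gamma(\mathcal F^{\mathsf{read}\text{-}T})\ge\mathrm{cap}_{2\gamma+2\eta}-3\log(1/\eta)-4.$$

So over a finite vocabulary, capacity determines the complexity of questions about the latent chain for every class. The slack is a factor $D$, a logarithmic term and a small change of scale. The corresponding learning guarantee uses least squares.

> **Rule $\mathrm{LS}_{\mathsf{e2e}}$.** Return a function in $\mathcal F^{\mathsf{e2e}\text{-}T}$ whose mean squared error on the sample is within $\varepsilon/4$ of the infimum over the class.

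**Theorem 3.2.** *If $\dim(\mathcal F)\le D$, then $\mathrm{LS}_{\mathsf{e2e}}$ learns $\mathcal F^{\mathsf{e2e}\text{-}T}$ with*
$$m(\varepsilon,\delta)=O\left(\frac{D\bigl(\mathrm{cap}_{\varepsilon/480}+\log(\kappa T/\varepsilon)\bigr)+\log(1/\delta)}{\varepsilon}\right).$$

Capacity is small when all generators stay close to a common reference model, as in KL-constrained fine-tuning.

**Corollary 3.3.** *Suppose that for every $x$ there is a $Q_x$ with $\mathrm{KL}(P_{f,x}\|Q_x)\le K$ for all $f\in\mathcal F$. Then $\mathrm{cap}_\beta\le(K+1)/\beta$. If also $\dim(\mathcal F)\le D$, then*
$$\mathrm{fat}_\gamma(\mathcal F^{\mathsf{e2e}\text{-}T})=O\bigl(D\,((K+1)/\gamma+\log(\kappa T))\bigr).$$

**Remark 3.1 (Time invariance is needed).** Consider the noiseless binary channel and two generators $f_0,f_1$. On prompt $x_i$, for $i\in[T]$, let $f_b$ write zeros before step $i$, write $b$ at step $i$, and then repeat the last token. If a different generator may be used at each step, as in Malach (2024), all $T$ prompts are shattered. Yet the base dimension is one and each prompt has only two chains.

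### 3.2 Proof Sketches of Theorems 3.1 and 3.2

Suppose $f$ and $g$ have different answer probabilities on $x$. A run of $f$ must then often reach a context where the two act differently. By Definition 2, a chain drawn from $Q_x$ reaches such a context with probability at least about $2^{-B}$.

The distribution $Q_x$ is the same for all pairs. Generators with different end-to-end behavior therefore form a packing of $\mathcal F$ at scale about $2^{-B}$. A class of dimension $D$ has room for only about $2^{BD}$ of them.

For the converse, a minimax argument gives a prior on $\mathcal F$ under which the chain carries $B$ bits about the generator. Random coding then finds about $2^B$ generators that can be recognized from their chains.

## 4 A Coding Theorem for End-to-End Learning

We now fix the channel and take the worst case over base classes. Let
$$d_\gamma(W,D,T)=\sup\{\mathrm{fat}_\gamma(\mathcal F^{\mathsf{e2e}\text{-}T}):\dim(\mathcal F)\le D\}.$$
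The proofs are in Appendix C.

**Definition 3 (Regular Channel).** A channel is *regular with capacity $C$* if there is a finitely supported distribution $\lambda$ on $A$ such that the following hold for $Q=\sum_a\lambda(a)W_a$.

1. For all $a$ we have $\mathrm{KL}(W_a\|Q)\le C$, with equality on the support of $\lambda$.
2. For some $v>0$ and all $a$, the variable $\iota_a=\log(dW_a/dQ)$ is sub-Gaussian about its mean under $W_a$, with variance proxy $v$.

The first condition characterizes the Shannon capacity and an optimal input distribution (Gallager, 1968, Theorem 4.5.1). Hence every channel with finite $A$ and $\Sigma$ is regular.

### 4.1 Dimension and Sample Complexity

In this subsection, $W$ is a regular scalar channel with capacity $C>0$.

**Theorem 4.1 (Coding Theorem).** *For every $\gamma\in(0,1/2)$,*
$$d_\gamma(W,D,T)=D\bigl(CT\pm O(\sqrt T)\bigr).$$
*One base class attains this for all $T$ simultaneously. If the law of $\iota_a$ under $W_a$ is the same for all $a$ and has variance $V>0$, then*
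$$d_\gamma(W,D,T)=D\Bigl(CT+\sqrt{VT}\,\Phi^{-1}(1-2\gamma)\pm O(\log 2T)\Bigr).$$
*Here $\Phi$ is the standard normal distribution function. The implied constants depend only on the channel and $\gamma$.*

| What happens to each token | Limit of $d_\gamma/(DT)$ |
|---|---|
| It is written exactly, from $q$ possible tokens | $\log q$ |
| One of $q$ tokens is masked with probability $p$ | $(1-p)\log q$ |
| A bit is flipped with probability $p$ | $1-H_2(p)$ |
| A bit is sampled from a logit in $[-\Delta,\Delta]$ | $1-H_2\bigl(1/(1+e^\Delta)\bigr)$ |
| A number in $[0,1]$ receives $N(0,\sigma^2)$ noise | $C_\sigma$ of Corollary 5.2 |

*Table 1: Instances of Theorem 4.1, with $H_2$ the binary entropy. The second-order formula applies to the second and third rows.*

The first row closes the gap between the constants $1$ and $6$ in Joshi et al. It also shows that the factor $\log|\Sigma|$ in their Remark 3.1 is necessary for end-to-end learning.

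Dimension usually determines sample complexity only up to a constant. Here the constant carries over. Define the *error* of a predictor as $\mathbb E|h(x)-Y|$, so that guessing has error $1/2$. The *Bayes error* of a target is $\mathbb E\min\{p(x),1-p(x)\}$, where $p=f_*^{\mathsf{e2e}\text{-}T}$.

**Theorem 4.2 (Sharp Threshold).** *Fix $D$ and $\alpha>0$. Let $T\to\infty$, with $m=\lfloor\alpha DCT\rfloor$ examples.*

1. *Let $\alpha>1$. Take any classes of dimension at most $D$, any prompt distributions, and any targets with Bayes error $o(1)$. Minimizing the empirical error over $\mathcal F^{\mathsf{e2e}\text{-}T}$ to within $1/m$ gives, with probability $1-o(1)$, error at most*
$$1-2^{-1/\alpha}+o(1)<\tfrac12 .$$
2. *Let $\alpha<1$. There are classes of dimension at most $D$ and prompt distributions for which every target has Bayes error $o(1)$, but every learner has expected error at least $\frac12-o(1)$ on some target.*

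The dependence on the accuracy is also tight.

**Theorem 4.3.** *There is a $T_0$, depending only on the channel, such that the following holds for $\varepsilon\le1/160$, $\delta=1/10$ and $T\ge T_0\log(1/\varepsilon)$. The worst-case sample complexity over classes of dimension at most $D$ is $\Theta(DCT/\varepsilon)$, with universal constants.*

### 4.2 Answers That Noise Cannot Change

Call a class *reliable* if $f^{\mathsf{e2e}\text{-}T}(x)\in\{0,1\}$ for all $f\in\mathcal F$ and $x\in\mathcal X$. Its chains may be random, but learning its answers is an ordinary realizable PAC problem. For finite $A$ and $\Sigma$, put
$$\omega=\max_Q\min_a Q(\operatorname{supp}W_a)=\min_\lambda\max_{\zeta\in\Sigma}\lambda\{a:W_a(\zeta)>0\},\qquad C_{0F}=\log(1/\omega).$$
The two expressions for $\omega$ agree by the minimax theorem. When two actions have disjoint supports, $C_{0F}$ is the zero-error feedback capacity of Shannon (1956).

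**Theorem 4.4.** *Let $A$ and $\Sigma$ be finite, and suppose two actions have disjoint supports. Over all prompt domains and reliable classes of dimension at most $D$, the largest value of $\mathrm{VCdim}(\mathcal F^{\mathsf{e2e}\text{-}T})$ is*
$$D\bigl(C_{0F}T\pm O(\log 2T)\bigr).$$
*The implied constant depends only on the channel.*

For example, suppose $a\in\mathbb Z_5$ is written as either $a$ or $a+1$. The rate is then $\log(5/2)$. This exceeds $\log\sqrt5$, the zero-error capacity without feedback (Lovász, 1979).

### 4.3 Emergence of Feedback Coding

A natural approach to the lower bound is to protect the secret with a block code. This cannot work. On a fixed prompt, a class of dimension $D$ whose actions ignore earlier tokens has only $(\kappa T)^{O(D)}$ action sequences over a finite $A$, by Lemma A.1. We need exponentially many.

Instead, let the secret be a point $\theta\in[0,1)$. The tokens written so far determine a posterior distribution for $\theta$. Cut $[0,1)$ into consecutive intervals whose posterior masses are the optimal input probabilities $\lambda(a)$. The generator plays the action whose interval contains $\theta$. This is the posterior matching scheme of Horstein (1963) and Shayevitz and Feder (2011).

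In every context, including those that no run is likely to reach, this action is a monotone function of $\theta$. The class therefore has dimension one. Its chain still reveals $CT-O(\sqrt T)$ bits, and the prompt can ask for any one of them. Using $D$ independent secrets gives the lower bound.

## 5 Temperature and Real-Valued Tokens

The proofs for this section are in Appendix D.

**Temperature.** Let $A=[0,1]^\Sigma$, $W_a(\zeta)\propto\exp(\Delta a_\zeta)$ and $\mathsf{Post}(a)=a_1$. This is softmax sampling, where $\Delta$ is the range of the logits divided by the temperature. The base dimension is the pseudo-dimension of the logits.

**Corollary 5.1.** *Fix $\gamma\in(0,1/2)$, let $|\Sigma|\ge2$ be a power of two, and put $c=\min\{\Delta^2,\Delta,\log|\Sigma|\}$. Then*
$$d_\gamma(W,D,T)=O\bigl(D\,(cT+\log(\kappa T))\bigr).$$
*For $D\ge2$ and $T$ sufficiently large in terms of $\Delta$, $|\Sigma|$ and $\gamma$, we also have $d_\gamma(W,D,T)=\Omega(DcT)$. The implied constants depend only on $\gamma$.*

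At a fixed temperature and logit range, the cost per token thus stays bounded as the vocabulary grows. At high temperature it falls as the inverse square of the temperature.

**Real-Valued Tokens.** Joshi et al. give a class of pseudo-dimension one whose two-step end-to-end class has infinite pseudo-dimension. For bounded actions, any amount of Gaussian noise rules this out.

**Corollary 5.2.** *Let $A=[0,1]$, $W_a=N(a,\sigma^2)$ and $\mathsf{Post}(a)=a$. Theorems 4.1–4.3 apply, with a capacity $C_\sigma$ that satisfies*
$$\tfrac12\log\Bigl(1+\frac1{2\pi e\sigma^2}\Bigr)\le C_\sigma\le\tfrac12\log\Bigl(1+\frac1{4\sigma^2}\Bigr).$$

## 6 Discussion and Future Directions

We have seen that:

- The worst-case statistical cost of a latent chain is the base dimension times the information the chain can carry.
- A fixed channel of positive capacity leaves the dependence on $T$ linear, and its capacity gives the slope.
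- A bounded total KL divergence from a reference model reduces the dependence on $T$ to a logarithm.

**Relationship to Autoregressive Learning.** For deterministic generators, observing the chain removes the dependence on $T$ (Hanneke, Mehalel and Moran, 2026; Li, 2026). Hanneke et al. also realize every monotone subadditive end-to-end rate, and obtain logarithmic bounds by counting the chains on a prompt. Theorem 3.1 extends that counting argument to settings where every chain is possible.

The closest work is that of Doron-Arad, Mehalel and Mossel (2026), who introduced stochastic binary generators. Under KL loss, they show that end-to-end learning costs at most a factor $O(T/\varepsilon)$ more than chain-of-thought learning at comparable accuracy, and that this factor can occur. Their comparison does not depend on how noisy the tokens are. Our results give the dependence on the channel, with its exact constant.

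That noise can control the complexity of composed or recurrent classes was observed by Maass and Orponen (1998) and Fatollah Pour and Ashtiani (2022).

**Relationship to Information Theory.** The coding tools are classical. Definition 2 is a version of smooth max-information (Berta, Christandl and Renner, 2011). Lemma B.2 adapts threshold decoding (Shannon, 1957), and Lemma C.1 is the usual martingale argument for the strong converse with feedback. The dispersion term goes back to Strassen (1962); see Polyanskiy, Poor and Verdú (2011) for feedback. The two encoders are those of Shayevitz and Feder (2011) and Shannon (1956). We add that these encoders can be arranged into base classes of dimension one, and that no class of dimension $D$ does asymptotically better than $D$ copies of them.

**Further Open Questions.** For softmax sampling over a large vocabulary we have the rate only up to a constant factor. What is that constant? What is the second-order term for asymmetric channels? Our extremal classes were built for the purpose, so it is also open how close linear thresholds or transformers come to capacity. Finally, all our guarantees are statistical, and we do not know when low capacity helps computationally.

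## A Technical Preliminary

We assume the usual measurability conditions. Write $\mathrm{kl}(a\|b)$ for the binary KL divergence in bits.

Each dimension of a class $\mathcal H$ is the largest number of points $u_1,\dots,u_n$ on which $\mathcal H$ realizes all $2^n$ combinations of two alternatives per point. The alternatives are:

- for the Natarajan dimension, $h(u_i)=c_i$ or $h(u_i)=c_i'$, with fixed labels $c_i\ne c_i'$;
- for the pseudo-dimension, $h(u_i)\ge s_i$ or $h(u_i)<s_i$, with fixed $s_i$;
- for $\mathrm{fat}_\gamma$, $h(u_i)\ge s_i+\gamma$ or $h(u_i)\le s_i-\gamma$, with fixed $s_i$.

Let $\mathcal N(\mathcal H,s)$ be the largest $L_1(\mu)$ covering number of $\mathcal H$ at radius $s$, over finitely supported distributions $\mu$.

**Lemma A.1 (Haussler and Long, 1995).** *A class with $q$ labels and Natarajan dimension at most $D$ has at most $\sum_{i\le D}\binom ni\binom q2^i\le(enq^2/D)^D$ behaviors on $n\ge D$ points.*

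The next lemma is the sampling argument of Dudley (1978). We include it because we need its leading constant.

**Lemma A.2.** *Suppose $M$ functions from such a class pairwise disagree with probability at least $\rho$ under some distribution. Then $\log M\le D(a+\log 2a)$, where $a=\log(9q^2/\rho)$.*

*Proof.* Put $y=(\log M)/D$. We may assume $y>1$. Draw $n=\lceil2\ln M/\rho\rceil$ independent points, and note that $D\le n\le3yD/\rho$. Since $\binom M2e^{-\rho n}<1$, some draw distinguishes all pairs. Lemma A.1 gives
$$y\le\log(3eyq^2/\rho)\le a+\log y.$$
If $y>4$, then $\log y\le y/2$ and hence $y\le2a$. If $y\le4$, then $y\le2a$ because $a\ge3$. In both cases $y\le a+\log2a$. ∎

**Proposition A.3 (Györfi et al., 2002, Theorem 11.4).** *There is a universal $c>0$ such that the following holds. Let $\mathcal H\subseteq[0,1]^{\mathcal X}$, let $y\in\{0,1\}$, and let $h_*(x)=\mathbb E[y\mid x]$. With probability at least $1-14\,\mathcal N(\mathcal H,\varepsilon/160)e^{-c\varepsilon m}$ over $m$ examples, every $h\in\mathcal H$ with $\mathbb E(h-h_*)^2>\varepsilon$ has empirical squared error more than $\varepsilon/4$ above that of $h_*$.*

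This is the cited theorem with both additive parameters equal to $\varepsilon/4$ and relative deviation $1/2$.

## B Proofs from Section 3

### B.1 Upper Bounds

**Lemma B.1.** *Let $\dim(\mathcal F)\le D$, let $B$ be $\beta$-admissible, and let $\eta\in(0,1]$. Let $\mathcal H$ be $\mathcal F^{\mathsf{e2e}\text{-}T}$ or $\mathcal F^{\mathsf{read}\text{-}T}$, and let $\mu$ be a finitely supported distribution on its domain. Suppose $h_1,\dots,h_M\in\mathcal H$ satisfy*
$$\mu\{|h_i-h_j|\ge\beta+\eta\}\ge\eta\qquad\text{for all }i\ne j.$$
*Then $\log M\le D(B+O(\ell))$, where $\ell=\log\bigl(\kappa(T+1)(B+2)/\eta\bigr)$.*

*Proof.* We first replace actions by finitely many colors. For finite actions, the color of $f$ at a context $u$ is $f(u)$, and we set $k=1$. For real actions, put $q=\lceil2(T+1)\Lambda/\eta\rceil$ and give $f$ the color $\lfloor qf(u)_j\rfloor$ at $(u,j)$. Rounding is monotone, so in both cases the class of colorings has Natarajan dimension at most $D$.

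Fix $f,g\in\mathcal F$ and a point of the domain, with prompt $x$, at which their functions in $\mathcal H$ differ by at least $\beta+\eta$. Call a context *distinguishing* if some color of $f$ and $g$ differs there. Let $E$ be the set of $z\in\Sigma^T$ such that $xz_1\cdots z_t$ is distinguishing for some $0\le t\le T$.

Let $g'$ act as $g$ on distinguishing contexts and as $f$ elsewhere. For finite actions, $g'=g$. For real actions, $\|g'(u)-g(u)\|_\infty\le1/q$ for all $u$. Coupling the two runs step by step shows that the answer probabilities of $g$ and $g'$ differ by at most $(T+1)\Lambda/q\le\eta/2$.

The runs of $f$ and $g'$ can be coupled to coincide until they reach a distinguishing context. Their answer probabilities therefore differ by at most $P_{f,x}(E)\le\beta+2^BQ_x(E)$. It follows that
$$Q_x(E)\ge2^{-B}\eta/2.\tag{1}$$

Now draw a point from $\mu$, a chain $z$ from the corresponding $Q_x$, a uniform $t\in\{0,\dots,T\}$ and a uniform $j\in[k]$. By (1), any two of the $M$ generators have different colors at $(xz_1\cdots z_t,j)$ with probability at least
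$$\rho=\frac{\eta^2\,2^{-B}}{2k(T+1)}.$$
Lemma A.2 applies with $a=B+O(\ell)$ and $\log2a=O(\ell)$. ∎

*Proof of the upper bound in Theorem 3.1.* Put $\beta=2\gamma-\eta$. It suffices to prove the bound for every $\beta$-admissible $B$. Let $\ell\ge3$ be as in Lemma B.1, and set $\eta'=2^{-4\ell}\le\eta$.

Suppose $n$ points are $\gamma$-shattered. The Gilbert–Varshamov bound gives at least $2^{n(1-H_2(\eta'))}$ patterns at pairwise Hamming distance at least $\eta'n$. The functions realizing two such patterns differ by at least $2\gamma\ge\beta+\eta'$ wherever the patterns differ. Apply Lemma B.1 with $\eta'$ and the uniform distribution on the points. Its logarithmic term is at most $5\ell$, so
$$n\bigl(1-H_2(\eta')\bigr)\le D\bigl(B+O(\ell)\bigr).$$
We have $H_2(\eta')\le2\sqrt{\eta'}=2^{1-2\ell}$ and $B\le2^\ell$. Dividing by $1-H_2(\eta')$ therefore gives $n\le D(B+O(\ell))$. ∎

*Proof of Theorem 3.2.* Two $[0,1]$-valued functions at $L_1(\mu)$ distance more than $s$ differ by at least $2s/3$ with probability at least $s/3$. A maximal separated set is a cover. So Lemma B.1, with $\beta=\eta=s/3$, gives
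$$\log\mathcal N(\mathcal F^{\mathsf{e2e}\text{-}T},s)\le D\left(\mathrm{cap}_{s/3}+O\Bigl(\log\frac{\kappa T(\mathrm{cap}_{s/3}+2)}{s}\Bigr)\right).\tag{2}$$
The output of $\mathrm{LS}_{\mathsf{e2e}}$ has empirical error at most $\varepsilon/4$ above that of the target. Combine Proposition A.3 with (2) at $s=\varepsilon/160$. ∎

*Proof of Corollary 3.3.* By data processing,
$$P_{f,x}(E)\log\frac1{Q_x(E)}\le K+1.$$
Put $B=(K+1)/\beta$. If $P_{f,x}(E)>\beta$, then $2^BQ_x(E)\ge1$. Hence $B$ is $\beta$-admissible. Now apply Theorem 3.1 with $\eta=\gamma$. ∎

### B.2 The Converse

**Lemma B.2.** *Let $\theta$ be random. Let $P_\theta$ be laws on $\Sigma^T$ with densities $p_\theta$ relative to their mixture $\bar P$. Suppose*
$$\Pr_{\theta,\;Z\sim P_\theta}\bigl[p_\theta(Z)>2^B\bigr]\ge\beta.$$
*Let $0<\eta\le\beta$, and suppose $n=\lfloor B-3\log(1/\eta)-3\rfloor\ge1$. Then there are parameters $\theta(b)$, for $b\in\{0,1\}^n$, such that every $\varphi:\{0,1\}^n\to\{0,1\}$ has a read-out $r_\varphi$ with*
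$$P_{\theta(b)}(r_\varphi=1)\ge\beta-\eta\ \text{ if }\varphi(b)=1,\qquad P_{\theta(b)}(r_\varphi=1)\le\eta\ \text{ if }\varphi(b)=0.$$

*Proof.* Let $E_\theta=\{p_\theta>2^B\}$, so that $\bar P(E_\theta)\le2^{-B}$. Draw $M=\lfloor\eta^22^B/2\rfloor$ independent parameters $\theta_1,\dots,\theta_M$. Call $j$ *good* if
$$P_{\theta_j}(E_{\theta_j})\ge\beta-\eta\qquad\text{and}\qquad P_{\theta_j}\Bigl(\bigcup_{i\ne j}E_{\theta_i}\Bigr)\le\eta.$$

The first quantity lies in $[0,1]$ and has mean at least $\beta$. So the first condition holds with probability at least $\eta$. By independence, the second quantity has mean at most $M2^{-B}\le\eta^2/2$. So the second condition fails with probability at most $\eta/2$.

Some draw therefore has at least $\eta M/2\ge\eta^32^B/8\ge2^n$ good indices. Label $2^n$ of them by the strings $b$. Let $r_\varphi$ be the indicator of $\bigcup_{b:\varphi(b)=1}E_{\theta(b)}$. The two conditions give the two required inequalities. ∎

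Taking $\varphi$ to be each coordinate function gives $n$ read-outs that are shattered at scale $(\beta-2\eta)/2$.

*Proof of the lower bound in Theorem 3.1.* Put $\beta=2\gamma+2\eta$. We may assume $\mathrm{cap}_\beta>0$, and we take $0\le B<\mathrm{cap}_\beta$. Since $B$ is not admissible, there is a prompt $x$ for which
$$\psi(f,Q)=\sum_z\bigl(P_{f,x}(z)-2^BQ(z)\bigr)_+$$
satisfies $\sup_f\psi(f,Q)>\beta$ for every $Q$. The functions $\psi(f,\cdot)$ are convex and uniformly Lipschitz on a compact simplex. Hence $\min_Q\sup_f\psi>\beta$.

By the minimax theorem, some finitely supported prior on $\mathcal F$ has $\mathbb E_f\psi(f,Q)>\beta$ for every $Q$. Taking $Q$ to be the mixture $\bar P$ gives
$$\Pr\bigl[P_{f,x}(Z)>2^B\bar P(Z)\bigr]>\beta.$$
Lemma B.2 now gives $\mathrm{fat}_\gamma\ge B-3\log(1/\eta)-4$. This bound is trivial if the lemma's $n$ is below one. Finally, let $B\uparrow\mathrm{cap}_\beta$. ∎

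## C Proofs from Section 4

### C.1 Likelihood Ratios and Monotone Encoders

Let $W$ be regular. For a run with actions $A_t$ and tokens $Z_t$, put
$$L=\sum_{t\le T}\iota_{A_t}(Z_t)=\log\frac{dP_{f,x}}{dQ^{\otimes T}}(Z).$$
Splitting an event according to whether $L>B$ gives
$$P_{f,x}(E)\le\Pr[L>B]+2^BQ^{\otimes T}(E).\tag{3}$$

**Lemma C.1.** *For every generator, every prompt and every $s>0$,*
$$\Pr[L\ge CT+s]\le e^{-s^2/(2vT)}.$$
*If the actions $A_1,\dots,A_T$ always lie in the support of $\lambda$, the same bound holds for $\Pr[L\le CT-s]$. In particular, every class satisfies*
$$\mathrm{cap}_\beta\le CT+\sqrt{2vT\ln(1/\beta)}.\tag{4}$$

*Proof.* Given the past, the $t$-th summand of $L$ has mean $\mathrm{KL}(W_{A_t}\|Q)\le C$, with equality on the support of $\lambda$. The centered summands are sub-Gaussian martingale differences. Azuma's inequality gives the tail bounds, and (3) gives (4). ∎

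Order a scalar action set by its real order, or arbitrarily for finite actions. A family of maps $g_\theta:\Sigma^*\to A$, indexed by a totally ordered set, is *monotone* if $\theta\mapsto g_\theta(z)$ is nondecreasing for every $z$. Write $P_\theta$ for the law of the chain that $g_\theta$ generates from the empty string.

**Lemma C.2 (Posterior Matching).** *For a regular scalar channel, there is a monotone family $(g_\theta)_{\theta\in[0,1)}$ with actions in the support of $\lambda$ such that $\int_0^1P_\theta\,d\theta=Q^{\otimes T}$ for every $T$.*

*Proof.* Let $a_1<\dots<a_s$ be the support of $\lambda$. Choose densities $w(a_i,\cdot)=dW_{a_i}/dQ$ such that $\sum_i\lambda(a_i)w(a_i,\zeta)=1$ for every token $\zeta$.

For every string $z$ we define a probability density $\pi_z$ on $[0,1)$, starting from the uniform density at the empty string. Given $\pi_z$, cut $[0,1)$ at its leftmost quantiles into consecutive half-open intervals $J_1,\dots,J_s$ with $\int_{J_i}\pi_z=\lambda(a_i)$. Set
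$$g_\theta(z)=a_i\ \text{ for }\theta\in J_i,\qquad \pi_{z\zeta}(\theta)=\pi_z(\theta)\,w(g_\theta(z),\zeta).$$
The family is monotone. Also $\int\pi_{z\zeta}=\sum_i\lambda(a_i)w(a_i,\zeta)=1$, so the recursion is valid.

Unrolling the recursion shows that $\pi_z(\theta)$ is the density of $P_\theta$ at $z$ relative to $Q^{\otimes T}$. It integrates to one over $\theta$, which proves the claim. ∎

**Lemma C.3.** *Let $(g_\theta)$ be monotone, and let $\mathcal R$ be a countable set of read-outs, of any lengths. There are a class $\{f_{\boldsymbol\theta}:\boldsymbol\theta=(\theta_1,\dots,\theta_D)\}$ of dimension at most $D$ and prompts $x_{l,r}$ such that*
$$f_{\boldsymbol\theta}^{\mathsf{e2e}\text{-}T}(x_{l,r})=P_{\theta_l}(r=1)$$
*for every $l\in[D]$ and every $r\in\mathcal R$ defined on $\Sigma^T$. There is also a prompt $x_0$ on which all the generators behave identically.*

*Proof.* Choose the prompts to form a prefix-free set. Let $r$ be defined on $\Sigma^T$. For $|z|<T$, put $f_{\boldsymbol\theta}(x_{l,r}z)=g_{\theta_l}(z)$. For $|z|=T$, use an action whose $\mathsf{Post}$ value is $r(z)$, chosen independently of $\boldsymbol\theta$. On all other strings use one fixed action. The displayed identity follows.

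At each context, the action is either constant in $\boldsymbol\theta$ or a nondecreasing function of a single $\theta_l$. A shattered set contains no context of the first type. If it had $D+1$ elements, two of them would depend on the same $\theta_l$. Two nondecreasing functions of one parameter cannot realize both (low, high) and (high, low). ∎

Below we apply Lemma B.2 to the family of Lemma C.2, with $\theta$ uniform. The mixture is $Q^{\otimes T}$, so $\log p_\theta(Z)=L$. By Lemma C.1, for each $\eta\in(0,1/2)$ we may take $\beta=1-\eta$ and
$$n=\Bigl\lfloor CT-\sqrt{2vT\ln(1/\eta)}-3\log(1/\eta)-3\Bigr\rfloor,\tag{5}$$
provided that $n\ge1$. Under $P_{\theta(b)}$, the read-out $r_\varphi$ then equals $\varphi(b)$ except with probability at most $2\eta$.

### C.2 Proof of Theorem 4.1

For the upper bound, use (4) in Theorem 3.1 with $\eta=\gamma$.

For the lower bound, take $\eta=(1-2\gamma)/3$ in (5), so that $\beta-2\eta=2\gamma$. Let $\mathcal R$ contain the $n$ coordinate read-outs for every $T$. In the class of Lemma C.3, the parameters $\theta_1,\dots,\theta_D$ can be chosen independently. For each $T$, the corresponding $Dn=D(CT-O(\sqrt T))$ prompts are therefore $\gamma$-shattered.

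Now suppose the law of $\iota_a$ does not depend on $a$. For every generator, $L$ is then a sum of $T$ independent copies of one variable with mean $C$ and variance $V$. The Berry–Esseen theorem gives, uniformly in $s$,
$$\Pr\bigl[L>CT+s\sqrt{VT}\bigr]=1-\Phi(s)\pm O(T^{-1/2}).$$
Put $\eta=T^{-1/2}$ and $B_0=CT+\sqrt{VT}\,\Phi^{-1}(1-2\gamma)$. For a large enough constant $c$ and all large $T$,
$$\Pr[L>B_0+c]\le2\gamma-\eta,\qquad\Pr[L>B_0-c]\ge2\gamma+2\eta.$$
The first inequality, with (3) and Theorem 3.1, gives $d_\gamma\le D(B_0+O(\log T))$. The second, with Lemmas B.2, C.2 and C.3, gives $d_\gamma\ge D(B_0-O(\log T))$. ∎

### C.3 Proof of Theorem 4.2

**Above the threshold.** Fix $e_0\in(1-2^{-1/\alpha},1)$, so that $\log(1/(1-e_0))>1/\alpha$. Take any $\xi>0$ small enough that $2\xi<e_0$ and $\mathrm{kl}(2\xi\|e_0)>1/\alpha$.

The target has error $\mathbb E[2p(1-p)]$, which is at most twice its Bayes error. By Markov's inequality, the learner's output has empirical error at most $\xi$ with probability $1-o(1)$.

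Let $\mathcal B$ be the event that some $h\in\mathcal F^{\mathsf{e2e}\text{-}T}$ has empirical error at most $\xi$ and true error above $e_0+2\xi$. It remains to show that $\Pr[\mathcal B]\to0$.

Extend the sample to $m^2$ examples. Given a training sample in $\mathcal B$ and a witness $h$, the average error of $h$ on the extended sample exceeds $e_0+\xi$ with probability at least $1/2$, once $m$ is large.

Now condition on the unordered extended sample, so that the training sample is a uniformly random $m$-subset of it. Take an $L_1$ cover $G$ of radius $\xi/m$ on its prompts. By (2) and (4),
$$\log|G|\le D\bigl(CT+O(\sqrt{T\log T})\bigr)=(1+o(1))\,m/\alpha.$$
On every $m$-subset, a function and its representative in $G$ differ on average by at most $\xi$. The representative of a witness as above thus has error above $e_0$ on the extended sample, and at most $2\xi$ on the training sample.

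For a fixed element of $G$, this has probability at most $2^{-m\,\mathrm{kl}(2\xi\|e_0)}$. This is the Chernoff bound for $[0,1]$-valued variables sampled without replacement (Hoeffding, 1963, Theorems 1 and 4). Hence
$$\Pr[\mathcal B]\le2\cdot2^{(1+o(1))m/\alpha\,-\,m\,\mathrm{kl}(2\xi\|e_0)}\to0.$$
The claim follows because $e_0+2\xi$ can be taken arbitrarily close to $1-2^{-1/\alpha}$.

**Below the threshold.** Take $\eta=T^{-2}$ in (5), so that $n=(1-o(1))CT$. In Lemma C.3, use the read-outs of all parities $b\mapsto\langle u,b\rangle\bmod2$. Restrict the class to the parameters $\theta_l=\theta(b^l)$, and draw the prompt $(l,u)$ uniformly.

Each answer equals $\langle u,b^l\rangle\bmod 2$ except with probability at most $2T^{-2}$. So the Bayes error is $o(1)$. Moreover, all $m$ training answers and the test answer are exact parities with probability $1-o(1)$. It therefore suffices to prove the bound for exact labels.

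Draw $b^1,\dots,b^D$ uniformly. The number of training examples that share the index $l$ of the test prompt is binomial, with mean at most $\alpha CT$. With probability $1-o(1)$ it is at most $(1+\alpha)n/2$.

In that case the test vector lies in the span of these training vectors with probability at most $2^{-(1-\alpha)n/2}$. Outside the span, its label is a uniform bit given the sample. Every learner thus has expected error at least $1/2-o(1)$ on average over targets, and hence on some target. ∎

### C.4 Proof of Theorem 4.3

Choose $T_0$ large. Then (4) gives $\mathrm{cap}_{\varepsilon/480}\le2CT$, and also $\log(\kappa T/\varepsilon)\le CT$. Theorem 3.2 gives the upper bound.

For the lower bound, take $\eta=1/8$ in (5) and use the coordinate read-outs. We obtain $d\ge DCT/2$ prompts and targets indexed by $b\in\{0,1\}^d$. On prompt $i$, the answer probability is at least $3/4$ if $b_i=1$, and at most $1/4$ otherwise. Spread mass $160\varepsilon$ uniformly over these prompts, put the remaining mass on $x_0$, and draw $b$ uniformly.

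Round the learner's predictions to obtain an estimate of $b$. Each wrong bit contributes at least $10\varepsilon/d$ to the squared error. A successful learner therefore gets at most a tenth of the bits wrong. Allowing for the failure probability, the expected fraction of wrong bits is at most $1/5$. Fano's inequality, applied to each bit, shows that the sample $S$ satisfies
$$I(b;S)\ge d\,\bigl(1-H_2(1/5)\bigr)\ge d/4.$$

The prompts and the answers at $x_0$ are independent of $b$, and every other answer is a single bit. So $I(b;S)\le160\varepsilon m$, which gives $m\ge DCT/(1280\varepsilon)$. ∎

### C.5 Proof of Theorem 4.4

**Upper bound.** Let $Q$ attain the maximum defining $\omega$. For any $f$ and $x$, a chain $z\sim Q^{\otimes T}$ satisfies $P_{f,x}(z)>0$ with probability at least $\omega^T$.

Suppose reliable generators $f$ and $g$ have different answers on $x$. They must act differently somewhere along every such chain, since otherwise both would give the same answer with positive probability. The event $E$ in the proof of Lemma B.1 therefore has $Q^{\otimes T}(E)\ge\omega^T$.

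This gives (1) with $B=C_{0F}T$, and admissibility was used only to derive (1). The proof of Theorem 3.1, with $\gamma=\eta=1/2$, now yields the upper bound.

**Lower bound.** Let $\lambda$ attain the minimum defining $\omega$. The two actions with disjoint supports show that $\omega\le1/2$. Put $t_0=\lceil\log(2|A|+1)\rceil$. We may assume $T>t_0$. Take $2^n$ ordered messages, where $n=\lfloor(T-t_0)C_{0F}\rfloor$.

The tokens written so far determine a list of the messages that are still possible. If the list has $N$ elements, cut it into consecutive blocks of sizes at most $\lceil\lambda(a)N\rceil$, in the order of the actions. Each message plays the action of its block. Extend this assignment monotonically to the messages outside the list, and use a constant action if the list is empty.

Whichever token appears, the new list has at most $\omega N+|A|$ elements. After $T-t_0$ steps it has at most $1+2|A|$. In the last $t_0$ steps, halve the list using the two actions with disjoint supports, again monotonically.

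This is a monotone family whose chain always identifies the message. Apply Lemma C.3 with the read-outs that return the bits of the message. On the resulting $Dn$ prompts the class is reliable, and it shatters them. ∎

## D Proofs from Section 5

*Proof of Corollary 5.1.* Changing $a$ by $s$ in sup norm changes each probability by a factor of at most $e^{2\Delta s}$. We may therefore take $\Lambda=\max\{1,2\Delta\}$.

For the upper bound, use the uniform distribution $U$ on $\Sigma$ in place of $Q$ in (3). Each summand of $L$ is at most $\min\{\log|\Sigma|,\Delta\log e\}$. Hence $\mathrm{cap}_0$ is at most $T$ times this quantity.

Next put $\chi(s)=\ln\mathbb E_{\zeta\sim U}\,e^{s\Delta a_\zeta}$. Its second derivative is the variance of a variable in $[0,\Delta]$, so it is at most $\Delta^2/4$. Therefore, in nats,
$$\mathrm{KL}(W_a\|U)=\chi'(1)-\chi(1)=\int_0^1s\,\chi''(s)\,ds\le\Delta^2/8.$$
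Given the past, each summand of $L$ lies in an interval of length $\Delta\log e$. The Azuma–Hoeffding inequality gives $\mathrm{cap}_\gamma=O(T\Delta^2+\log(1/\gamma))$. Theorem 3.1 completes the upper bound.

For the lower bound, let $q$ be the largest power of two not exceeding $\max\{2,\min\{|\Sigma|,e^\Delta\}\}$. Split $\Sigma$ into $q$ equal blocks, and use their indicator vectors as actions. This finite channel is equivalent to a $q$-ary symmetric channel. Its capacity is
$$C'=\mathrm{kl}(p\,\|\,1/q),\qquad p=\frac{e^\Delta}{e^\Delta+q-1}.$$

- If $q=2$, then $C'=\Omega(\min\{\Delta^2,1\})$. This is $\Omega(c)$, because $\min\{|\Sigma|,e^\Delta\}<4$.
- If $q\ge4$, then $p\ge1/2$, so $C'\ge\frac12\log\frac{q^2}{4(q-1)}=\Omega(\log q)=\Omega(c)$.

Apply the construction of Theorem 4.1 to this channel with $\lfloor D/2\rfloor$ parameters. In the answer step, use the all-zero and all-one vectors. Each logit is then constant or the indicator of an interval in one $\theta_l$. Three intervals produce at most seven patterns, so each parameter contributes at most two to the pseudo-dimension. The class has dimension at most $D$, and it $\gamma$-shatters $\lfloor D/2\rfloor(C'T-O(\sqrt T))$ prompts. ∎

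*Proof of Corollary 5.2.* We have $\mathrm{TV}(W_a,W_{a'})\le|a-a'|/\sigma$, so the Lipschitz condition holds. Smith (1971) proved that this channel has a finitely supported optimal input distribution satisfying the first condition of Definition 3.

For the second condition, differentiation gives
$$\iota_a'(\zeta)=\frac{\log e}{\sigma^2}\bigl(a-\bar a(\zeta)\bigr),$$
where $\bar a(\zeta)\in[0,1]$ is the posterior mean of the input. So $\iota_a$ is Lipschitz uniformly in $a$, and Gaussian concentration makes it uniformly sub-Gaussian. The channel is therefore regular.

Every input has variance at most $1/4$, which gives the upper bound on $C_\sigma$. The entropy power inequality, applied to a uniform input, gives the lower bound. ∎
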